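# On the Morse Property of Weight Decay: True for Almost Every Activation, False for GELU, SiLU and Softplus

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottman, Cooper and Lerario conjectured that weight decay makes the training loss of a nonlinear feedforward network a Morse function, provided there are enough data points. We show that the conjecture is false for GELU, SiLU and softplus, and true for almost every activation. Take any of the usual analytic activations and add one arbitrarily small random perturbation, shared by all neurons. With probability one, the loss is then Morse for all but finitely many decay rates, simultaneously for every depth, width and dataset. Moreover, it has finitely many critical points at every positive decay rate, even when weights are shared across depth. This finiteness also holds, with no perturbation, for tanh recurrent networks, GRUs and LSTMs. For unperturbed GELU networks, we show that infinitely many critical points can arise only through pairs of opposite pre-activations.

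## 1 Introduction

Many analyses of training assume that the Hessian of the loss is invertible at critical points. Local linear convergence, influence functions and Laplace approximations are all usually derived this way. For unregularized neural networks the assumption fails in two ways.

- **Valleys.** Critical points come in continuous families. Over-parametrized networks have manifolds of global minima (Cooper, 2021), and duplicating a neuron turns one critical point into a line of them (Fukumizu and Amari, 2000).
- **Degenerate Hessians.** The Hessian can also vanish in directions that leave the critical set. Second-order information then cannot distinguish minima from saddles, and gradient descent may converge slowly.

In practice one adds weight decay and minimizes

$$
L_\lambda(\theta)=\ell\big(o(\theta)\big)+\frac{\lambda}{2}\|\theta\|^2, \tag{1}
$$

where $o(\theta)$ lists the outputs of the network on the training set. A function is *Morse* if its Hessian is invertible at every critical point. Bottman, Cooper and Lerario (2023) showed that (1) need not be Morse for linear networks. They conjectured that it becomes Morse for feedforward networks with a nonlinear activation and enough data points. Following their formulation, we take this to mean Morse for all but finitely many $\lambda$.

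The usual transversality argument does not decide the question. There is only one parameter to vary, and the regularizer respects all permutations of neurons. Critical points with duplicated or inactive neurons therefore persist, and they must be analyzed together with the rest.

### 1.1 Main Contributions

**The conjecture holds for almost every activation.** We perturb a given activation once, by a random analytic function of arbitrarily small size. Almost surely, the resulting activation satisfies the conjecture for all feedforward networks and all datasets at the same time (Theorem 3.1). The data need not be generic, and the number of parameters may exceed the sample size by any amount. The perturbation preserves permutation symmetry and leaves the regularizer unchanged.

**Weight decay removes valleys under weight sharing.** For the same activation, (1) has finitely many critical points for every $\lambda>0$, even if weights are reused across layers or time steps. This also holds for standard tanh RNNs, GRUs and LSTMs (Corollary 3.3). Under arbitrary weight sharing, finiteness cannot be strengthened to the Morse property (Proposition 3.4).

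**The conjecture fails for GELU, SiLU and softplus.** We construct arbitrarily large datasets on which (1) has uncountably many critical points for all small $\lambda$ (Theorem 4.1). The construction uses pairs of opposite pre-activations. For GELU we prove that this is the only mechanism, at any depth and on any dataset (Theorem 4.2).

### 1.2 Organization

Section 2 defines the networks and the perturbation. Section 3 states the positive results, and Section 4 states the counterexamples and their converse. All proofs are in Section 5. Section 6 describes what remains open.

### 1.3 Related Works

Fukumizu and Amari (2000), Cooper (2021) and Şimşek et al. (2021) describe manifolds of critical points of unregularized losses. Sontag (1996) bounds the number of functionally distinct critical points of sigmoid networks with one hidden layer, assuming generic data and enough samples.

The closest results concern a different regularizer, $\sum_i\lambda_i\theta_i^2$, with an independent generic rate for each parameter. Mehta et al. (2022) studied it for deep linear networks. Bottman et al. (2023) proved that it makes the loss of every smooth network Morse, and they left the case of a single rate open. Independent rates break the symmetry between neurons, whereas our perturbation keeps it.

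Small random perturbations have been used to exclude spurious critical points in low-rank problems (Du and Lee, 2018; Bhojanapalli et al., 2018). Lemma 5.1 uses the dimension count of Boumal et al. (2016) and Du and Lee (2018): one solves for the perturbation and observes that its bad values are parametrized by too few variables. The property obtained in that lemma is a form of the strong transcendence of Le Gal (2010), who showed it to be Baire generic among smooth functions.

The method of differential forms in Section 5.2 is due to Ax (1971). Blázquez-Sanz et al. (2021) develop it for broad classes of differential equations. Wang (2026) and Okuno (2026) recently used Ax's theorem to prove that Gaussian mixture densities have finitely many modes.

Martinelli et al. (2024) note that an activation of the form "even plus linear" can emulate linear units. Lyu et al. (2021) use symmetric data to obtain linear solutions in leaky ReLU networks. Our counterexamples use both observations.

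## 2 Preliminaries

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. GELU is $z\Phi(z)$, SiLU is $z/(1+e^{-z})$, and softplus is $\log(1+e^z)$. A *gate* is a rational function of $e^z$ with no pole at real $z$. Examples are tanh, the logistic sigmoid and the exponential.

Fix a training set. A *site* is one scalar pre-activation, evaluated on one example at one position or time step.

**Definition 2.1 (Network).** A network with parameters $\theta\in\mathbb R^p$ and sites $a=1,\dots,N$ computes

$$
z_a=\langle A_a(h),\theta\rangle+b_a(h),\qquad h_a=\sigma_a(z_a),\qquad o=B(h)\theta+c(h). \tag{2}
$$

The entries of $A_a,b_a,B,c$ are real rational functions of the features $h$, whose denominators do not vanish for any $\theta$. The functions $A_a$ and $b_a$ involve only $h_1,\dots,h_{a-1}$. The training inputs are absorbed into the coefficients.

The network is *layered* if its sites and parameters can be split into layers with two properties. A site in layer $l$ uses only the parameters of layer $l$ and the features of earlier layers. The outputs use only the parameters of a final layer, which has no sites.

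Layered networks include fully connected and convolutional networks, with or without biases. They allow average pooling, multiplicative gating and skip connections between features. General networks also include RNNs, GRUs and LSTMs with a linear readout. The definition excludes products of two trainable matrices with no activation between them, which is the source of the linear counterexample of Bottman et al. (2023).

Weight decay is applied to all parameters. The loss is either the squared loss $\ell(o)=\frac12\|o-y\|^2$ or the cross-entropy

$$
\ell(o)=\sum_i\Big(\log\sum_k e^{o_{ik}}-\langle y_i,o_i\rangle\Big),
$$

where each $y_i$ is a probability vector. We study two properties.

**Property 2.1 (No valleys).** For every $\lambda>0$, the function $L_\lambda$ has finitely many critical points.

**Property 2.2 (Morse).** For all but finitely many $\lambda>0$, the function $L_\lambda$ is Morse.

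"Definable" will mean definable in the Pfaffian closure of $\mathbb R_{\mathrm{an}}$, which is o-minimal (Speissegger, 1999). Polynomials, $\exp$, $\log$, $\Phi$, analytic functions restricted to compact intervals, and their compositions are all definable. Call an activation *tame* if it is definable and real-analytic on $\mathbb R$. GELU, SiLU, softplus, Mish and tanh are tame.

**Definition 2.2 (Smoothed activation).** For a tame $\sigma_0$ and $\varepsilon>0$, let

$$
\sigma(z)=\sigma_0(z)+\varepsilon\sum_{k\ge0}\xi_k\Big(\frac{\tanh z}{2}\Big)^k,
$$

where the $\xi_k$ are independent and uniform on $[-1,1]$.

The function $\sigma$ is again tame. It satisfies $\sup|\sigma-\sigma_0|\le2\varepsilon$, and each fixed derivative of $\sigma-\sigma_0$ is uniformly $O(\varepsilon)$.

## 3 Smoothing the Activation Makes the Loss Morse

**Theorem 3.1.** Fix a tame $\sigma_0$ and $\varepsilon>0$, and draw $\sigma$ as in Definition 2.2. With probability one, the following hold for every network whose activations are $\sigma$ or gates, for every dataset, and for both losses.

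(a) The network has Property 2.1.

(b) If the network is layered, it also has Property 2.2.

The activation is drawn first. The architecture and the data may then be chosen adversarially, with full knowledge of $\sigma$. The theorem covers all critical points, including those with duplicated or inactive neurons.

Part (b) implies that every saddle is strict and that the loss is strongly convex near every local minimum. This gives a convergence guarantee.

**Corollary 3.2.** In the setting of Theorem 3.1(b), let $\lambda$ be outside the finite exceptional set and let $M>0$. For every sufficiently small step size and almost every initial point in $\{L_\lambda<M\}$, gradient descent converges at a linear rate to a local minimum with positive definite Hessian.

A network built from gates alone does not involve $\sigma$, so part (a) has a deterministic consequence.

**Corollary 3.3.** For tanh RNNs, GRUs and LSTMs with a linear readout, $L_\lambda$ has finitely many critical points for every dataset and every $\lambda>0$.

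Part (b) does not extend to every pattern of weight sharing.

**Proposition 3.4.** For every nonconstant analytic activation, there is a network of the form (2) with four parameters whose regularized squared loss is not Morse for an interval of $\lambda$.

## 4 Mirrored Neurons Create Valleys

We now show that some perturbation is necessary in Theorem 3.1. GELU, SiLU and softplus all satisfy

$$
\sigma(z)-\sigma(-z)=z. \tag{3}
$$

Two neurons with opposite weights can therefore act as one linear neuron.

**Theorem 4.1.** Let $\sigma$ be GELU, SiLU or softplus. Consider the squared loss and one fully connected hidden layer of width $k$.

(a) Suppose the network has no biases, the output is scalar, and $k\ge4$. Suppose the dataset is invariant under $(x,y)\mapsto(-x,-y)$. For every $0<\lambda<\frac12\|\sum_i y_ix_i\|$, the set of global minimizers of $L_\lambda$ contains a circle.

(b) Suppose the network has biases, two inputs, two outputs, and $k\ge8$. For every $m\ge3$ there is a dataset with $4m$ distinct inputs on which $L_\lambda$ has uncountably many critical points for all sufficiently small $\lambda>0$.

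A Morse function has only countably many critical points. Part (b) therefore refutes the conjecture, with biases included as in Bottman et al. (2023), and at arbitrarily large sample sizes.

Say that $\theta$ has a *mirrored pair* if two GELU sites satisfy $z_a=-z_{a'}\ne0$.

**Theorem 4.2.** Consider any network whose activations are GELU or gates. For every dataset, both losses and every $\lambda>0$, all but finitely many critical points of $L_\lambda$ have a mirrored pair.

## 5 Proofs

The positive results share one plan. If the claim fails, there is an analytic curve of bad parameters. The critical point equations force the pre-activations along this curve to be algebraic over the values of the activations and their derivatives. Sections 5.1 and 5.2 show that this can happen only if the pre-activations are constant.

### 5.1 A Dimension Count for the Smoothed Activation

**Lemma 5.1.** With probability one, the following holds for all $m,J\ge1$ and all distinct reals $x_1,\dots,x_m$. The $mJ$ numbers $\sigma^{(j)}(x_i)$, $0\le j<J$, generate a field of transcendence degree at least $mJ-m$ over $\mathbb Q$.

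*Proof.* Put $q=mJ$. If the claim fails, the vector of these $q$ numbers lies in a real algebraic set $Y\subset\mathbb R^q$ that is defined over $\mathbb Q$ and has dimension at most $q-m-1$. There are countably many triples $(m,J,Y)$, so we may fix one.

Condition on $\xi_k$ for $k\ge q$, and write $\xi=(\xi_0,\dots,\xi_{q-1})$. The vector of derivatives equals $T(x)\xi+v(x)$, where $T$ and $v$ are smooth in $x=(x_1,\dots,x_m)$. The matrix $T(x)$ is invertible by Hermite interpolation in the coordinate $\frac12\tanh z$. Hence every bad $\xi$ has the form

$$
\xi=T(x)^{-1}\big(u-v(x)\big),\qquad u\in Y.
$$

The pairs $(x,u)$ range over finitely many manifolds of dimension at most $m+(q-m-1)<q$. Their image in $\mathbb R^q$ has Lebesgue measure zero. ∎

Randomness is used nowhere else. From now on, a smoothed $\sigma$ is one that satisfies Lemma 5.1.

### 5.2 Transcendence Along Curves

Let $\mathcal O$ be the ring of real-analytic functions of $t$ on an open interval, and let $\mathcal M$ be its field of fractions. A dot denotes $d/dt$. Let $\Omega$ and $\Omega_{\mathbb Q}$ be the $\mathcal M$-vector spaces of Kähler differentials of $\mathcal M$ over $\mathbb R$ and over $\mathbb Q$. The symbol $df$ obeys only the algebraic rules of differentiation. For instance, $d(e^t)\ne e^t\,dt$.

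We use the following standard facts (Ax, 1971; Rosenlicht, 1976).

- **(F1)** The span of $df_1,\dots,df_m$ has dimension equal to the transcendence degree of $f_1,\dots,f_m$ over the base field.
- **(F2)** Linear functionals on $\Omega$ correspond to $\mathbb R$-derivations $\partial$ of $\mathcal M$, through $df\mapsto\partial f$. An element is algebraic over a subfield $K\supseteq\mathbb R$ if and only if every derivation that kills $K$ kills it.
- **(F3)** The rule $\mathcal D(a\,df)=\dot a\,df+a\,d\dot f$ defines an additive map on $\Omega$ and on $\Omega_{\mathbb Q}$.

Call $\omega\in\Omega$ *flat* if $\mathcal D\omega=0$. Flat forms that are dependent over $\mathcal M$ are dependent over $\mathbb R$. To see this, take a shortest relation, normalize one coefficient to $1$, and apply $\mathcal D$.

For an analytic $F:\mathbb R\to\mathbb R$ and $z\in\mathcal O$, define

$$
\omega_F(z)=d\big(F(z)\big)-F'(z)\,dz .
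$$

The functional corresponding to $d/dt$ vanishes on $\omega_F(z)$. Direct computation gives

$$
\mathcal D\,\omega_F(z)=\dot z\,\omega_{F'}(z). \tag{4}
$$

Put $\eta(w)=d(e^w)/e^w-dw$. This form is flat and closed. It is $\mathbb Q$-linear in $w$ and vanishes for constant $w$. Let $H\subset\Omega$ be the span of all $\eta(w)$. Let $H^+$ be the span of $H$ and all $\omega_\Phi(w)$.

**Lemma 5.2 (Ax).** If $w_1,\dots,w_m\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then the forms $\eta(w_i)$ are independent over $\mathcal M$.

*Proof.* Otherwise $\sum_i c_i\eta(w_i)=0$ for a nonzero real vector $c$. Write $c_i=\sum_j n_{ij}\beta_j$, with integers $n_{ij}$ and $\mathbb Q$-independent reals $\beta_j$. Put $v_j=\sum_i n_{ij}w_i$. Then

$$
\sum_j\beta_j\,\frac{d(e^{v_j})}{e^{v_j}}=d\Big(\sum_j\beta_jv_j\Big).
$$

Rosenlicht (1976, Proposition 4) shows that if $\sum_j\beta_j\,du_j/u_j=dv$ and the constants $\beta_j$ are $\mathbb Q$-independent, then every $u_j$ is algebraic over the base field. So every $v_j$ is constant. Hence all $n_{ij}=0$, a contradiction. ∎

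**Lemma 5.3.** Let $z_1,\dots,z_m\in\mathcal O$ be nonconstant, with $z_i\ne\pm z_j$ for $i\ne j$. Then the forms $\omega_\Phi(z_i)$ are independent modulo $H$.

*Proof.* Write $\varphi_i=\varphi(z_i)$, and define

$$
\eta_i=\eta(-z_i^2/2)=\frac{d\varphi_i}{\varphi_i}+z_i\,dz_i,\qquad \alpha_i=\omega_\Phi(z_i)-\Phi(z_i)\,\eta_i .
$$

Since $\omega_\varphi(z_i)=\varphi_i\eta_i$, equation (4) shows that $\alpha_i$ is flat. Its exterior derivative is

$$
d\alpha_i=-d\varphi_i\wedge dz_i-d\Phi(z_i)\wedge\eta_i=\eta_i\wedge\alpha_i .
$$

Suppose the lemma fails. Let $S$ be a minimal set such that $(\alpha_i)_{i\in S}$ is dependent modulo $H$, and assume $1\in S$. By flatness, there are nonzero reals $a_i$ such that $\gamma=\sum_{i\in S}a_i\alpha_i$ is a real combination of forms $\eta(w)$. Thus $\gamma$ is closed, and

$$
0=d\gamma=\eta_1\wedge\gamma+\sum_{i\in S\setminus\{1\}}a_i(\eta_i-\eta_1)\wedge\alpha_i .
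$$

The forms $\alpha_i$ in the sum are independent modulo $H$, while $\gamma$ and the $\eta_i$ lie in $H$. So each term vanishes separately. By Lemma 5.2, $z_i^2=z_1^2+c_i$ for constants $c_i$, which are nonzero for $i\ne1$. Also $\eta_1\ne0$, so $\gamma=\kappa\eta_1$, and flatness makes $\kappa$ a constant.

Put $R=\big(\kappa+\sum_{i\in S}a_i\Phi(z_i)\big)/\varphi_1$. The identity $\gamma=\kappa\eta_1$ becomes

$$
dR=\Big(z_1R+a_1+\sum_{i\in S\setminus\{1\}}a_ie^{-c_i/2}\,\frac{z_1}{z_i}\Big)dz_1 .
$$

By (F1), $R$ is algebraic over $\mathbb R(z_1)$, and the bracket is its derivative with respect to $z_1$. Apply the normalized trace down to $\mathbb R(z_1)$, which commutes with this derivative. For $i\ne1$, the element $z_1/z_i$ has trace zero, because $z_1^2+c_i$ is not a square in $\mathbb R(z_1)$. We obtain a rational function $P$ with

$$
P'(z)-zP(z)=a_1\ne0 .
$$

Such a $P$ has no finite pole, since $P'$ would have a pole of higher order there. So $P$ is a polynomial, and the left side is zero or has positive degree. This is a contradiction. ∎

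**Lemma 5.4.** Let $\sigma$ be smoothed, and let $z_1,\dots,z_m\in\mathcal O$ be distinct and nonconstant. Then the forms $\omega_{ij}=\omega_{\sigma^{(j)}}(z_i)$, for $1\le i\le m$ and $j\ge0$, are independent modulo $H^+$.

*Proof.* The space $\Omega$ is the quotient of $\Omega_{\mathbb Q}$ by the span of the forms $dc$ with $c\in\mathbb R$. A nontrivial relation therefore lifts to

$$
\sum_{i,j}a_{ij}\omega_{ij}\in U\subset\Omega_{\mathbb Q},
$$

where $U$ is spanned by finitely many forms $dc$ and by $\omega_{\exp}(w),\omega_\Phi(w),\omega_\varphi(w)$ for finitely many $w$. By (4) and the identity $\omega_{\varphi'}(w)=-w\,\omega_\varphi(w)$, we have $\mathcal DU\subseteq U$.

Let $j_0$ be the largest order in the relation, and assume $a_{1j_0}\ne0$. For each $j\ge j_0$, applying $\mathcal D^{j-j_0}$ gives a relation modulo $U$ of order $j$. In it, $\omega_{1j}$ has the nonzero coefficient $a_{1j_0}\dot z_1^{\,j-j_0}$. We can thus eliminate all the $\omega_{1j}$ with $j\ge j_0$, one after another. It follows that the forms $d(\sigma^{(j)}(z_i))$ with $j<J$ span a space of dimension at most

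$$
(m-1)J+j_0+m+\dim U .
$$

By (F1), this bounds the transcendence degree over $\mathbb Q$ of the functions $\sigma^{(j)}(z_i)$. It also bounds the transcendence degree of their values at any point. Choose a point where the $z_i$ take distinct values. For large $J$, the bound contradicts Lemma 5.1. ∎

**Proposition 5.5.** Let $Z_\sigma,Z_G,Z_e\subset\mathcal O$ be finite sets, and suppose no nonconstant $z$ has both $z$ and $-z$ in $Z_G$. Let $K$ be the field generated over $\mathbb R$ by

$$
\sigma(z),\ \sigma'(z),\ \sigma''(z)\quad(z\in Z_\sigma),\qquad z\Phi(z)\quad(z\in Z_G),\qquad e^z\quad(z\in Z_e).
$$

If all members of the three sets are algebraic over $K$, then they are all constant, and $K=\mathbb R$.

*Proof.* Discard the constant members of $Z_\sigma$ and $Z_G$. From $Z_e$, keep a maximal subset that is $\mathbb Q$-independent modulo constants. The field $K$ is algebraic over the remaining generators. Write them as $F_i(z_i)$ for $i=1,\dots,M$. The space $W=\operatorname{span}\{df:f\in K\}$ then has dimension at most $M$.

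By hypothesis, $W$ contains $dz$ for every member $z$ of the three sets. So it contains the $M$ forms $\omega_{F_i}(z_i)$. These are independent by Lemmas 5.4, 5.3 and 5.2, applied in that order, where we use $\omega_{\mathrm{GELU}}(z)=z\,\omega_\Phi(z)$. Hence they span $W$. The functional $d/dt$ vanishes on each of them, so it vanishes on every $dz$. ∎

### 5.3 Proof of Theorem 3.1(a) and Theorem 4.2

We use one geometric fact. *An infinite set that is both definable and semianalytic contains a nonconstant analytic curve.* By o-minimality, the set has a non-isolated point (van den Dries, 1998). The curve selection lemma then applies at that point (Łojasiewicz, 1965).

We prove both theorems together by allowing each activation to be $\sigma$, GELU or a gate. Fix $\lambda>0$, and suppose that infinitely many critical points have no mirrored pair. They contain a nonconstant analytic curve $\theta(t)$. We regard all quantities in (2) as elements of $\mathcal O$.

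Let $Z_\sigma$, $Z_G$ and $Z_e$ consist of the pre-activations at the three kinds of sites. For cross-entropy, add the outputs $o_{ik}$ to $Z_e$. Let $K$ be the field of Proposition 5.5. It contains every feature $h_a$.

Put $r=\nabla\ell(o)$. Backpropagation defines, for $a=N,\dots,1$,

$$
g_a=\sum_{a'>a}\delta_{a'}\frac{\partial\big(\langle A_{a'},\theta\rangle+b_{a'}\big)}{\partial h_a}+\Big\langle r,\frac{\partial(B\theta+c)}{\partial h_a}\Big\rangle,\qquad \delta_a=\sigma_a'(z_a)\,g_a. \tag{5}
$$

The critical point equation is

$$
\lambda\theta+\sum_a\delta_aA_a+B^\top r=0. \tag{6}
$$

**Step 1: a relation among the forms.** Apply $d$ to the equations for $z_a$ and $o$ in (2), and use (5) and (6). This gives

$$
\sum_a\delta_a\,dz_a+\langle r,do\rangle=\sum_a g_a\,dh_a-\lambda\langle\theta,d\theta\rangle .
$$

The value of $L_\lambda$ is constant along a curve of critical points, so $\lambda\langle\theta,d\theta\rangle=-d(\ell(o))$. Therefore

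$$
\sum_a g_a\,\omega_{\sigma_a}(z_a)=\langle r,do\rangle-d\big(\ell(o)\big). \tag{7}
$$

For the squared loss, the right side is zero. For cross-entropy, put $q_i=\log\sum_ke^{o_{ik}}$ and $\pi_{ik}=e^{o_{ik}-q_i}\in K$. Applying $d$ to $e^{q_i}=\sum_ke^{o_{ik}}$ shows that the right side equals

$$
\sum_i\eta(q_i)-\sum_{i,k}\pi_{ik}\,\eta(o_{ik}).
$$

On the left side, a gate site contributes $\delta_a\eta(z_a)$, and a site with constant $z_a$ contributes zero.

**Step 2: cancellation of the backpropagated signals.** Group the non-gate sites with nonconstant $z_a$ into classes. Two sites are in the same class if they have the same activation and the same function $z_a$. Reduce (7) modulo $H^+$ and apply Lemma 5.4. Then reduce modulo $H$ and apply Lemma 5.3, which is allowed because there are no mirrored pairs. We obtain $\sum_{a\in C}g_a=0$ for every class $C$, and hence

$$
\sum_{a\in C}\delta_a=0. \tag{8}
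$$

What remains of (7) is a relation among forms $\eta$. Expand all their arguments in a $\mathbb Q$-basis $w_1,\dots,w_m$ modulo constants. For a gate site, write $z_a=\sum_jn_{aj}w_j+\mathrm{const}$. By Lemma 5.2, we may compare the coefficients of $\eta(w_j)$. This gives

$$
\sum_{a\text{ gate}}n_{aj}\delta_a\in K\qquad\text{for every } j. \tag{9}
$$

**Step 3: positivity of the regularizer.** Let $\partial$ be any derivation of $\mathcal M$ that kills $K$. By (8), each class contributes zero to $\sum_a\partial\delta_a\,\partial z_a$. By (9), the gate sites contribute

$$
\sum_j\partial\Big(\sum_{a\text{ gate}}n_{aj}\delta_a\Big)\,\partial w_j=0 .
$$

The other sites have $\partial z_a=0$. So $\sum_a\partial\delta_a\,\partial z_a=0$.

Since $\partial h=0$, we have $\partial z_a=\langle A_a,\partial\theta\rangle$ and $\partial o=B\,\partial\theta$. Apply $\partial$ to (6) and take the inner product with $\partial\theta$. We get

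$$
\lambda\|\partial\theta\|^2+\langle\partial r,\partial o\rangle=0 .
$$

The second term equals $\|\partial o\|^2$ for the squared loss. It is zero for cross-entropy, where the entries of $r$ lie in $K$. All these functions are real-valued, so $\partial\theta=0$.

By (F2), the coordinates of $\theta$ are algebraic over $K$. By (2), so are all the $z_a$ and the outputs. Proposition 5.5 gives $K=\mathbb R$. Thus $\theta(t)$ is constant, a contradiction. ∎

### 5.4 Proof of Theorem 3.1(b) and Corollary 3.2

*Proof of Theorem 3.1(b).* We show that the set

$$
\big\{(\theta,\lambda):\ \lambda>0,\ \nabla L_\lambda(\theta)=0,\ \det\nabla^2L_\lambda(\theta)=0\big\}
$$

is finite. Otherwise it contains a nonconstant analytic curve $(\theta(t),\lambda(t))$. Define $K$ as in Section 5.3. There are no GELU sites, so $K$ contains $\sigma_a(z_a)$, $\sigma_a'(z_a)$ and $\sigma_a''(z_a)$ for every site.

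We first solve (6) from the last layer backwards. Restrict $B$ to the columns of the last layer. The parameters of that layer are

$$
\theta_{\mathrm{last}}=
\begin{cases}
(\lambda I+B^\top B)^{-1}B^\top(y-c)&\text{for the squared loss},\\[2pt]
-B^\top r/\lambda&\text{for cross-entropy}.
\end{cases}
$$

In both cases, $\theta_{\mathrm{last}}$ and $r$ have entries in $K(\lambda)$. For a site $a$ in layer $l$, equation (5) expresses $\delta_a$ as a polynomial over $K$ in $r$ and in the parameters and signals of later layers. Equation (6) then gives the parameters of layer $l$ as

$$
\theta_l=-\frac1\lambda\sum_{a\text{ in layer }l}\delta_aA_a .
$$

By induction, all coordinates of $\theta$ lie in $K(\lambda)$.

Suppose that $\lambda$ is transcendental over $K$. Then $K(\lambda)$ is a field of rational functions in the indeterminate $\lambda$. Let $\mathcal R$ be the subring of those with no pole at $\lambda=\infty$. The same induction shows that all coordinates of $\theta$ lie in $\mathcal R$.

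By the chain rule, the Hessian $G$ of $\theta\mapsto\ell(o(\theta))$ has entries in $K[\theta]\subseteq\mathcal R$. So the rational function $\det(I+G/\lambda)$ takes the value $1$ at infinity, and it is not zero. This contradicts $\det(G+\lambda I)=0$.

Hence $\lambda$ is algebraic over $K$. So are $\theta$, the $z_a$ and the outputs. Proposition 5.5 gives $K=\mathbb R$, and the curve is constant, a contradiction. ∎

*Proof of Corollary 3.2.* Since $\ell\ge0$, the set $S=\{L_\lambda\le M\}$ is compact. Choose a step size $s$ such that $s\|\nabla L_\lambda\|<1$ and $s\|\nabla^2L_\lambda\|<1$ on the closed unit neighborhood of $S$. Each step then stays in $S$ and decreases the loss by at least $\frac s2\|\nabla L_\lambda\|^2$. The gradients and the increments tend to zero. There are finitely many critical points, so the iterates converge to one of them.

The update map is a local diffeomorphism near $S$. By the stable manifold theorem, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2016; Panageas and Piliouras, 2017). At every other critical point the Hessian is positive definite, so the update is a contraction nearby. ∎

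### 5.5 Proof of Proposition 3.4

Write $\sigma$ for the given activation. Put $\alpha=(1-\sigma^2)/(1+\sigma^2)$ and $\beta=2\sigma/(1+\sigma^2)$, so that $\alpha\alpha'+\beta\beta'=0$. Use the two sites $\theta_1$ and $\theta_1+\theta_3$, and the single output

$$
o=\theta_1\alpha(\theta_1)+\theta_2\beta(\theta_1)+\theta_4\big(\alpha(\theta_1+\theta_3)-\alpha(\theta_1)\big).
$$

For $z$ with $\alpha'(z)\ne0$, set

$$
\theta=\big(z,\ \beta(z)/\alpha'(z),\ 0,\ 0\big),\qquad \lambda(z)=\alpha'(z)\big(y-z\alpha(z)\big)-\beta(z)^2 .
$$

The residual is $r=o-y=-\lambda/\alpha'$. The first two partial derivatives of $L_\lambda$ are $r(\alpha+z\alpha'+\theta_2\beta')+\lambda z$ and $r\beta+\lambda\theta_2$, and both vanish. The other two vanish because $\theta_3=\theta_4=0$.

The Hessian is block diagonal. Its $(\theta_3,\theta_4)$ block has diagonal entries $\lambda$ and off-diagonal entries $r\alpha'=-\lambda$, so it is singular.

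The function $\alpha$ is bounded and nonconstant, so $\alpha'$ is nonconstant. Hence $\lambda(z)$ is a constant function for at most one label $y$. Fix $z_0$ with $\alpha'(z_0)\ne0$, and choose any other $y$ with $\lambda(z_0)>0$. As $z$ varies near $z_0$, the values $\lambda(z)$ cover an interval. ∎

### 5.6 Proof of Theorem 4.1

*Part (a).* The network is $f(x)=\sum_ja_j\sigma(w_j^\top x)$. Let $\beta$ minimize $\frac12\sum_i(\beta^\top x_i-y_i)^2+2\lambda\|\beta\|$. The bound on $\lambda$ ensures that $\beta\ne0$. Put $v=\beta/\|\beta\|$ and $r_i=\beta^\top x_i-y_i$. The optimality condition is $\sum_ir_ix_i=-2\lambda v$.

By the symmetry of the data and (3), every $w$ satisfies

$$
\sum_ir_i\,\sigma(w^\top x_i)=\tfrac12\sum_ir_i\,w^\top x_i=-\lambda\,v^\top w .
$$

Expanding the loss around the predictions $\beta^\top x_i$ therefore gives

$$
L_\lambda(\theta)=\frac12\sum_i\big(f(x_i)-\beta^\top x_i\big)^2+\frac\lambda2\sum_j\|w_j-a_jv\|^2+\mathrm{const}.
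$$

Take $a=(c_1,-c_1,c_2,-c_2,0,\dots,0)$ and $w_j=a_jv$. By (3), $f(x)=(c_1^2+c_2^2)\,v^\top x$. Both sums vanish on the circle $c_1^2+c_2^2=\|\beta\|$.

*Part (b).* The network is $f(x)=\sum_ja_j\sigma(w_j^\top x+b_j)+c$, with $x,w_j,a_j,c\in\mathbb R^2$.

**The data.** Put $\tau(z)=\sigma'(z)-\sigma'(-z)$. This function is odd and continuous, and it tends to $1$ at $+\infty$. The functions $t$, $\tau(t)$ and $\tau(\sqrt2\,t)$ are linearly independent on $(0,\infty)$. Indeed, letting $t\to\infty$ reduces any nontrivial relation to $\tau(\sqrt2\,t)=\tau(t)$, which would force $\tau\equiv\tau(0)=0$.

So for every $m\ge3$, there are distinct $t_1,\dots,t_m>0$ and reals $\rho_i^0$ with

$$
\sum_i\rho^0_it_i=0,\qquad \sum_i\rho^0_i\tau(t_i)=-1,\qquad \sum_i\rho^0_i\tau(\sqrt2\,t_i)=1. \tag{10}
$$

The dataset consists of the pairs $\big(t_ie,\ (4t_i-\rho_i^0)e\big)$, for $1\le i\le m$ and $e\in\{\pm e_1,\pm e_2\}$.

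**The parameters.** Let $\mu=4-\lambda/\sum_it_i^2$, and let $Q$ be the rotation by $90^\circ$. Choose $u,v\in\mathbb R^2$ with $\|u\|^2+\|v\|^2=\mu$. Give eight neurons the weights

$$
w_j=a_j\in\{\pm u,\ \pm Qu,\ \pm v,\ \pm Qv\},
$$

and set all other parameters, including the biases, to zero. By (3), $f(x)=\mu x$. The residual at $t_ie$ is $\rho_ie$, where $\rho_i=\rho_i^0+(\mu-4)t_i$. In particular, $\sum_i\rho_it_i=-\lambda$.

**The gradient.** The residuals sum to zero, so $\nabla_cL_\lambda=0$. Using (3) and its derivative $\sigma'(z)+\sigma'(-z)=1$, we find for every neuron that

$$
\nabla_{a_j}L_\lambda=\Big(\sum_i\rho_it_i\Big)w_j+\lambda a_j=0,\qquad
\nabla_{w_j}L_\lambda=\Big(\sum_i\rho_it_i\Big)a_j+\lambda w_j=0 .
$$

The derivative in $b_j$ equals $E(w_j)$, where

$$
E(s_1,s_2)=F(s_1)+F(s_2),\qquad F(s)=s\sum_i\rho_i\tau(t_is).
$$

The function $F$ is even and $F(0)=0$. Hence $E$ is invariant under $Q$, and our point is critical whenever $E(u)=E(v)=0$.

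By (10) and continuity, for all small $\lambda$ and all $R$ in a fixed neighborhood of $\sqrt2$,

$$
E(R,0)=F(R)>0,\qquad E\big(R/\sqrt2,\ R/\sqrt2\big)=2F\big(R/\sqrt2\big)<0 .
$$

So $E$ has a zero on the circle of radius $R$ for each such $R$. For small $\lambda$, uncountably many pairs of radii in this neighborhood satisfy $R_1^2+R_2^2=\mu$. Each pair gives a different critical point. ∎

## 6 Conclusion and Future Works

Nonlinearity and a large sample do not suffice for weight decay to produce a Morse loss, as GELU, SiLU and softplus show. An arbitrarily small random change of the activation does suffice, for every layered network and every dataset. Under weight sharing, weight decay still leaves only finitely many critical points.

Several questions are not settled here. Our counterexamples use symmetric data, and we do not determine whether unperturbed GELU, SiLU and softplus networks are Morse on almost every dataset. Proposition 3.4 uses a contrived architecture, so Property 2.2 may still hold for standard recurrent networks. Finally, our results are qualitative. They give no lower bound on the smallest absolute eigenvalue of the Hessian, and hence no explicit rate in Corollary 3.2.

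## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, 93, 252–268.

Bhojanapalli, S., Boumal, N., Jain, P., and Netrapalli, P. (2018). Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*.

Blázquez-Sanz, D., Casale, G., Freitag, J., and Nagloo, J. (2021). A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

Bottman, N., Cooper, Y., and Lerario, A. (2023). How regularization affects the geometry of loss functions. arXiv:2307.15744.

Boumal, N., Voroninski, V., and Bandeira, A. (2016). The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*.

Cooper, Y. (2021). Global minima of overparameterized neural networks. *SIAM Journal on Mathematics of Data Science*, 3.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Du, S. S., and Lee, J. D. (2018). On the power of over-parametrization in neural networks with quadratic activation. *ICML*.

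Fukumizu, K., and Amari, S. (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13.

Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.

Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. *Annales de la Faculté des Sciences de Toulouse*, 19.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHÉS lecture notes.

Lyu, K., Li, Z., Wang, R., and Arora, S. (2021). Gradient descent on two-layer nets: margin maximization and simplicity bias. *NeurIPS*.

Martinelli, F., Şimşek, B., Gerstner, W., and Brea, J. (2024). Expand-and-Cluster: parameter recovery of neural networks. *ICML*.

Mehta, D., Chen, T., Tang, T., and Hauenstein, J. D. (2022). The loss surface of deep linear networks viewed through the algebraic geometry lens. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 44.

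Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

Panageas, I., and Piliouras, G. (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, 65, 485–492.

Şimşek, B., Ged, F., Jacot, A., Spadaro, F., Hongler, C., Gerstner, W., and Brea, J. (2021). Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. *ICML*.

Sontag, E. D. (1996). Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. *Advances in Computational Mathematics*, 5.

Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *Journal für die reine und angewandte Mathematik*, 508, 189–211.

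Wang, H. (2026). On finite Gaussian mixtures: finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.
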